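# The optimal filter of a hidden AR(1)-process: Kalman filter or total recall

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian autoregression is observed through an arbitrary noise whose density is analytic in the observation. We prove a dichotomy. Either the log-likelihood of one observation is quadratic in the signal, and the optimal filter is a Kalman filter, or the filter at time $n$ has dimension at least $n$. In the second case, it determines all past scalar observations up to countably many possibilities. This classifies the finite-dimensional filters of every scalar AR(1)-process. The dichotomy extends to Ornstein–Uhlenbeck signals of any dimension, for all but countably many sampling intervals. For the random scale perturbation of Genon-Catalot and Kessler, the stationary filter determines exactly the moduli of all past observations.

**MSC:** primary 93E11, 60G35; secondary 62B05, 30D15.

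**Keywords:** filtering, hidden Markov models, finite-dimensional filters, sufficiency, entire functions.

**Running title:** Kalman filter or total recall.

## 1 Introduction

In a hidden Markov model, a Markov chain $(U_n)$ is seen only through conditionally independent observations $(Z_n)$. Prediction and likelihood inference both rest on the filter $\pi_n$, the conditional law of $U_{n+1}$ given $Z_1,\dots,Z_n$. When $(U_n)$ is a Gaussian AR(1)-process and the noise is additive and Gaussian, $\pi_n$ is described by two numbers for every $n$. This is the Kalman filter.

Genon-Catalot (2003) and Genon-Catalot and Kessler (2004a, 2004b) keep the AR(1) signal and obtain a second explicit model by using a particular multiplicative noise. Their filter is a finite mixture which gains one component with each observation. Few components matter numerically, and the last of these papers studies substitutes of fixed size. This raises two questions. Is the growth necessary, or does it come from the representation? Is there another noise for which the filter of an AR(1)-process keeps a fixed size?

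In discrete time, Sawitzki (1981) and Ferrante and Runggaldier (1990) showed, under regularity conditions, that finite-dimensional filters require exponential families. Runggaldier and Spizzichino (2001) give sufficient conditions. However, the observation densities of the model above, of the stochastic volatility model and of every nonlinear sensor with additive Gaussian noise all form exponential families. To our knowledge, the noises that yield a finite-dimensional filter for an AR(1) signal had not been determined. Other filters made of growing mixtures appear in Chaleyat-Maurel and Genon-Catalot (2006) and Papaspiliopoulos and Ruggiero (2014).

In continuous time, the classification problem goes back to Brockett (1981). Known results include the nonlinear examples of Beneš (1981), the non-existence theorem for the cubic sensor (Hazewinkel et al., 1983) and the classification of estimation algebras of maximal rank (Yau, 2003).

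We answer both questions. Under mild regularity assumptions, **either all filters are Gaussian, or every observation increases the dimension of the filter**. There is no intermediate behaviour. In the second case, the stationary law of the filter gives no mass to any set of finite Hausdorff dimension. (For the role of this dimension in finite-state models, see Marzen and Crutchfield, 2017.)

The proof has two parts. If the dimension fails to increase once, the likelihood of an observation $z$ must be $w(u)e^{q_z(u)}$ with $q_z$ quadratic. This is a discrete-time counterpart of a theorem of Ocone (1981). We obtain it from Hadamard's factorization theorem, used as in Cramér (1936). The random scale perturbation has exactly this form, with $w(u)=u^2$, and the main work is to show that $\log w$ must also be quadratic. For this we use Lie brackets, an idea taken from estimation algebras and from discrete-time control (Jakubczyk and Sontag, 1990). We combine them with the fact that filters cannot share a complex zero, because their average is Gaussian.

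Section 2 gives the model. Section 3 defines the dimension of the filter and collects the tools. Section 4 proves the dichotomy. Section 5 deals with exact recovery of the past, and Section 6 with nonlinear autoregressions. Open problems are listed in Section 7. Two lemmas are proved in the Appendix.

## 2 Model and assumptions

The signal takes values in $\mathbb R^d$ and satisfies
$$U_{n+1}=AU_n+\eta_{n+1}.\tag{1}$$
The matrix $A$ is invertible. The variables $\eta_n$, $n\ge2$, are i.i.d. $\mathcal N(0,B)$ with $B$ positive definite, and are independent of $U_1$.

The observations take values in a connected open set $\mathcal Z\subset\mathbb R^k$. They are independent given the signal, and the conditional law of $Z_n$ depends on $U_n$ only. For almost every $u$, its density given $U_n=u$ is $z\mapsto g_z(u)$, where $g$ is jointly measurable. We use three assumptions.

**(A1)** Each $g_z$ is positive almost everywhere, and $z\mapsto g_z$ is real analytic from $\mathcal Z$ to $L^\infty(\mathbb R^d)$.

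**(A2)** If $d\ge2$, each $g_z$ is continuous and everywhere positive.

**(A3)** For all nonzero $x\in\mathbb C^d$, $\ |\mathrm{Im}\,x^*ABx|<|\mathrm{Re}\,x^*ABx|$.

For $d=1$, (A2) and (A3) are automatic. Assumption (A3) also holds when $AB$ is symmetric and definite, which covers every sampled reversible Ornstein–Uhlenbeck process. Corollary 4.1 treats other matrices.

Assumption (A1) holds for $Z_n=h(U_n)+\varepsilon_n$ with $h$ measurable and $\varepsilon_n$ Gaussian, Student or logistic. It holds for the stochastic volatility model $Z_n=e^{U_n/2}|\varepsilon_n|$ with Gaussian $\varepsilon_n$. It also holds for the random scale perturbation. There the signs of the observations carry no information, and their moduli have density
$$g_z(u)=\frac{2\lambda u^2}{z^3}\exp\Big(-\frac{\lambda u^2}{z^2}\Big),\qquad z>0.\tag{2}$$

Let $\mathcal Q$ be the space of real polynomials of degree at most 2. We say that the noise is *of Kalman type* if $\log g_z\in\mathcal Q$ for every $z$. In that case a Gaussian initial law produces Gaussian filters, whose mean and covariance follow the Kalman recursion.

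A linear change of the signal preserves the assumptions, so we take $B=I$ except in Corollary 4.1. With $\varphi$ the standard Gaussian density, set
$$Pf(x)=\int\varphi(x-Au)f(u)\,du,$$
and define $P\mu$ similarly for a measure $\mu$. Taking Fourier transforms shows that $P$ is injective on $L^1$. The density $\nu$ of $U_1$ is always assumed *admissible*: it is either a nondegenerate Gaussian density or equal to $P\mu$ for a probability measure $\mu$.

## 3 The filter as a function of the observations

### 3.1 Dimension of the filter

We add a real parameter $z_0$ to account for scalar multiples. For $t=(z_0,z_1,\dots,z_n)\in\Theta_n=\mathbb R\times\mathcal Z^n$, define
$$\sigma_0=e^{z_0}\nu,\qquad \sigma_n=P(g_{z_n}\sigma_{n-1}),\qquad \pi_n=\sigma_n\Big/\int\sigma_n.\tag{3}$$
Then $\pi_n$ is the filter when the observations are $z_1,\dots,z_n$. By (A1), $\sigma_n$ is an analytic map from $\Theta_n$ to $L^1$.

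Let $T_n(t)$ be the span of the first partial derivatives of $\sigma_n$ at $t$. It contains $\sigma_n(t)$, and its dimension is one more than the rank of the differential of $\pi_n$.

**Definition 3.1.** *The dimension $r_n$ of the filter at time $n$ is the maximal rank of the differential of $\pi_n$. The pair $(\nu,n)$ is a* stall *if $r_{n+1}=r_n$.*

Thus $r_0=0$. By analyticity, the rank equals $r_n$ on an open set $\Omega_n\subset\Theta_n$ of full measure.

**Lemma 3.1.** *If $S\subset L^1$ has Hausdorff dimension less than $r_n$, then $\pi_n\notin S$ for almost all $(z_1,\dots,z_n)$.*

*Proof.* Near a point of maximal rank, choose a bounded linear map $\Lambda:L^1\to\mathbb R^{r_n}$ such that $\Lambda\pi_n$ is a submersion. The set $\Lambda S$ is Lebesgue null, hence so is its preimage in this neighbourhood. Countably many such neighbourhoods cover $\Omega_n$. □

Define the scores $h_{z,i}=(\partial g_z/\partial z^i)/g_z$, for $z\in\mathcal Z$ and $i\le k$. Let $\mathcal H$ be the linear span of these functions of $u$ and of the constants.

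**Lemma 3.2.** *We have $r_{n+1}\ge r_n$. Suppose that $(\nu,n)$ is a stall, and let $h\in\mathcal H$. Near each point of $\Omega_n$, there is an analytic vector field $V$ on $\Theta_n$ such that*
$$V\sigma_n=h\sigma_n.\tag{4}$$
*Along an integral curve $t(s)$ of $V$,*
$$\sigma_n(t(s))=e^{sh}\sigma_n(t(0)).\tag{5}$$

*Proof.* By (3),
$$T_{n+1}(t,z)=P\Big(g_z\big[T_n(t)+\mathrm{span}\{h_{z,i}\,\sigma_n(t):i\le k\}\big]\Big).$$
Both $P$ and multiplication by $g_z$ are injective, so $r_{n+1}\ge r_n$. In case of equality, $h_{z,i}\sigma_n(t)\in T_n(t)$ for all $t\in\Omega_n$ and all $z,i$. Hence $h\sigma_n(t)\in T_n(t)$.

Near a point of $\Omega_n$, select $r_n+1$ partial derivatives that form a basis of $T_n(t)$. The bounded functions $\chi$ for which $h\chi$ is bounded separate the elements of $L^1$. We test against $r_n+1$ suitable such functions and apply Cramer's rule. This shows that the coordinates of $h\sigma_n(t)$ in the basis are analytic in $t$, and they define $V$. Solving (4) on each set $\{|h|\le M\}$ gives (5). □

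### 3.2 Extension to complex arguments

Let $\mathcal E$ be the class of entire functions $\tau$ on $\mathbb C^d$ that are positive on $\mathbb R^d$ and satisfy $|\tau(\zeta)|\le e^{C(1+|\zeta|^2)}$ for some $C$. It is stable under real affine changes of variable and under multiplication by $e^q$, $q\in\mathcal Q$.

For $f\in L^1$, the function $Pf$ is entire and $|Pf(\zeta)|\le\|f\|_1e^{|\mathrm{Im}\,\zeta|^2/2}$. Consequently, for all $n\ge0$ and $t\in\Theta_n$,
$$\sigma_n(t)\in\mathcal E,\qquad |\sigma_n(t;\zeta)|\le Ce^{C|\mathrm{Im}\,\zeta|^2},\tag{6}$$
where $C$ may depend on $n$ and $t$. Moreover $\sigma_n(t;\zeta)$ is jointly smooth, and its derivatives in $t$ are entire in $\zeta$.

**Lemma 3.3.**

1) *If $h$ is entire, real on $\mathbb R^d$, and $e^h$ is a quotient of two elements of $\mathcal E$, then $h\in\mathcal Q$.*

2) *If $h$ is real and measurable, and $e^{sh}$ is almost everywhere such a quotient for every $s$ near $0$, then $h\in\mathcal Q$.*

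See the Appendix for the proof. The next lemma excludes common zeros.

**Lemma 3.4.** *Let $\zeta\in\mathbb C^d$ and $j,n\ge0$. If $P^{j+n}\nu(\zeta)\ne0$, then $(P^j\sigma_n(t))(\zeta)\ne0$ for $t$ in an open set of full measure.*

*Proof.* This function of $t$ is analytic on the connected set $\Theta_n$. Since $\int g_z(u)\,dz=1$, Fubini's theorem shows that its integral over $z_1,\dots,z_n$ is $e^{z_0}P^{j+n}\nu(\zeta)$. It is therefore not identically zero. □

## 4 Main results

### 4.1 Statement of the dichotomy

We call the filter *finite-dimensional* if there is an integer $K$ such that each $\pi_n$ lies almost surely in the range of a locally Lipschitz map from an open subset of $\mathbb R^K$ to $L^1$. The map may depend on $n$. Nothing is required of the way in which the $K$ statistics depend on the data.

If $A$ has spectral radius less than 1, the model has a stationary version indexed by $\mathbb Z$. We then write $\pi_n^*$ for the conditional density of $U_{n+1}$ given $(Z_j,\,j\le n)$. It is admissible.

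**Theorem 4.1.** *Assume (A1)–(A3), and suppose that the noise is not of Kalman type.*

1) *If $\nu$ is Gaussian, then $r_n\ge n$ for all $n$. In particular, $\mathbb P(\pi_n\in S)=0$ whenever $S\subset L^1$ has Hausdorff dimension less than $n$.*

2) *If moreover $k=1$, the map $(z_1,\dots,z_n)\mapsto\pi_n$ is locally injective, hence at most countable-to-one, on an open set of full measure.*

3) *If $A$ has spectral radius less than 1, then $\mathbb P(\pi_0^*\in S)=0$ for every Borel set $S\subset L^1$ of finite Hausdorff dimension.*

*Thus, under (A1)–(A3) and with a Gaussian initial law, the filter is finite-dimensional if and only if the noise is of Kalman type.*

The proof consists in showing that a stall forces the noise to be of Kalman type.

### 4.2 Reduction to quadratic scores

**Proposition 4.1.** *Assume (A1). If there is a stall, then $\mathcal H\subset\mathcal Q$ and*
$$g_z=w\,e^{q_z},\qquad \frac1{w(u)}=\int e^{q_z(u)}\,dz\quad\text{a.e.}\tag{7}$$
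*Here $w$ is bounded and almost everywhere positive, and $z\mapsto q_z\in\mathcal H$ is analytic.*

*Proof.* The inclusion follows from (5), (6) and Lemma 3.3. The polynomial $h_{z,i}$ is determined by the equations
$$\int h_{z,i}\,p\,g_z\,\varphi=\int p\,\frac{\partial g_z}{\partial z^i}\,\varphi,\qquad p\in\mathcal Q.$$
Their matrix is positive definite, so $h_{z,i}$ is analytic in $z$. Fix $z^\circ\in\mathcal Z$ and put $w=g_{z^\circ}$. Integrating $\partial g_z/\partial z^i=h_{z,i}g_z$ along paths from $z^\circ$ gives the first identity. The second one expresses that $g$ is a density in $z$. □

If $\mathcal H$ contains only constants, (7) shows that $w$ is constant. The observations are then independent of the signal, and the noise is trivially of Kalman type. By Lemma 3.2, this is what happens when there is a stall at $n=0$.

### 4.3 Determination of the factor $w$

Assumption (A3) is used mainly through the following fact, proved in the Appendix.

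**Lemma 4.1.** *Assume (A3). Let $Q$ be a real symmetric matrix. The matrix $A^{-1}QA^{-T}Q$ maps $W_Q=A^{-1}\mathrm{ran}\,Q$ into itself, and its eigenvalues on $W_Q$ have positive real parts.*

**Proposition 4.2.** *Assume (A1)–(A3). Let $\mathcal F$ be a family of stalls $(\nu,n)$ with $n\ge1$. Suppose that, for each $\zeta\in\mathbb C^d$, some $(\nu,n)\in\mathcal F$ satisfies $P^{n-1}\nu(\zeta)\ne0$. Then the noise is of Kalman type.*

*Proof.* By Proposition 4.1, it suffices to show that $\ell=\log w$ belongs to $\mathcal Q$. For $(\nu,n)\in\mathcal F$ and $t\in\Theta_n$, set
$$\tau_t(u)=e^{q_{z_n}(u)-|Au|^2/2}\,\sigma_{n-1}(u),\qquad m_t=w\,\tau_t.$$
Then $\tau_t\in\mathcal E$, its derivatives in $t$ are entire, and
$$\sigma_n(t;x)=\varphi(x)\int e^{x\cdot Au}\,m_t(u)\,du.\tag{8}$$
Lemma 3.4 gives the following property.

**(N)** For each $\zeta\in\mathbb C^d$, there is a pair in $\mathcal F$ for which $\{t\in\Omega_n:\tau_t(\zeta)\ne0\}$ is dense in $\Theta_n$.

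Let $q(x)=\frac12x\cdot Qx+b\cdot x+c$ be an element of $\mathcal H$, and let $V$ be a vector field associated with $q$ by Lemma 3.2. For purely imaginary $x$, the integral in (8) is a Fourier transform. Hence (4) becomes, in the sense of distributions in $u$,
$$Vm_t=Dm_t,\qquad D=\tfrac12\nabla\cdot M\nabla-v\cdot\nabla+c,\tag{9}$$
where $M=A^{-1}QA^{-T}$ and $v=A^{-1}b$. In the same way, (5) becomes
$$\int e^{x\cdot Au}m_{t(s)}(u)\,du=e^{sq(x)}\int e^{x\cdot Au}m_{t(0)}(u)\,du.\tag{10}$$

*Step 1: $w$ is continuous and positive.* For $d\ge2$ this is (A2), so let $d=1$.

Suppose that some $q\in\mathcal H$ has degree 2, and take a small $s$ with $sQ>0$. Then $e^{sq}$ is the Laplace transform of a multiple of a Gaussian density. By (10), $m_{t(s)}$ is the convolution of $m_{t(0)}$ with such a function. Thus $w=m_{t(s)}/\tau_{t(s)}$ has a continuous positive version.

Otherwise all $q_z$ are affine, and by (7), $1/w$ is a Laplace transform. Being finite almost everywhere, it is finite and continuous everywhere.

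*Step 2: first-order equations for $w$.* Fix $q\in\mathcal H$. For $h\in\mathcal H$, consider the affine vector field $X_h=M\nabla h$ on $\mathbb R^d$. We claim that
$$X_h\cdot\nabla w=\kappa_h\,w\quad\text{for an entire function }\kappa_h.\tag{11}$$

Let $V_0=\partial/\partial z_n^i$, and take $h=h_{z_n,i}$, which depends on $t$. Then $V_0m_t=hm_t$. By (9), the bracket $V_1=V_0V-VV_0$ satisfies
$$V_1m_t=D(hm_t)-hDm_t-(Vh)m_t=X_h\cdot\nabla m_t+p_t\,m_t,$$
where $p_t\in\mathcal Q$ depends analytically on $t$. Substituting $m_t=w\tau_t$, we obtain $X_h\cdot\nabla w=\kappa_hw$, with $\kappa_h$ defined by
$$V_1\tau_t=X_h\cdot\nabla\tau_t+(p_t+\kappa_h)\,\tau_t.\tag{12}$$
So $\kappa_h$ is meromorphic on $\mathbb C^d$, and holomorphic wherever $\tau_t\ne0$. Since $w>0$, the function $\kappa_h$ is determined by $h$ alone.

Now fix $\zeta\in\mathbb C^d$. Consider the $h\in\mathcal H$ for which such a meromorphic $\kappa_h$ exists and is holomorphic near $\zeta$ and near $\mathbb R^d$. They form a linear subspace. It contains the constants and, by (N), the scores $h_{z,i}$ for a dense set of $z$. As $\mathcal H$ is finite-dimensional, this subspace is $\mathcal H$. Since $\zeta$ is arbitrary, (11) follows. Moreover $h\mapsto\kappa_h$ is linear.

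*Step 3: $\kappa_h\in\mathcal Q$.* Follow an integral curve of $V_1$. Write $\tau_s,X_s,p_s,\kappa_s$ for the quantities in (12) along it. Let $\psi_s$ be the affine maps defined by $\dot\psi_s=-X_s\circ\psi_s$ and $\psi_0=\mathrm{id}$. Equation (12) gives
$$\frac{\tau_s\circ\psi_s}{\tau_0}=\exp\int_0^s(p_r+\kappa_r)\circ\psi_r\,dr.$$
The exponent is entire by Step 2, so it belongs to $\mathcal Q$ by Lemma 3.3. Differentiating at $s=0$ gives $\kappa_h\in\mathcal Q$ for $h=h_{z_n,i}$ and $t\in\Omega_n$. By linearity, this holds for all $h\in\mathcal H$.

*Step 4: directions given by the quadratic parts.* Take $h=q$. The field $X_q(u)=M(Qu+b)$ has values in $W_Q$, so its flow preserves each coset $u+W_Q$. By Lemma 4.1, the field has a unique zero $\Pi u$ in this coset, and the flow $\psi_s$ of $-X_q$ satisfies $\psi_s(u)\to\Pi u$ as $s\to\infty$. By (11) and Step 3,
$$\ell-\ell\circ\psi_s=\int_0^s\kappa_q\circ\psi_r\,dr\in\mathcal Q.$$
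The function $\ell$ is continuous and $\mathcal Q$ is closed under pointwise limits. Hence $\ell-\ell\circ\Pi\in\mathcal Q$. Since $\Pi$ is constant on cosets, the derivatives of $\ell$ along $W_Q$ are affine functions.

Let $W$ be the sum of the spaces $W_Q$ over all $q\in\mathcal H$. The derivatives of $\ell$ along $W$ are affine. Integrating them from $W^\perp$, we find
$$\ell=p+\ell_0,\qquad p\in\mathcal Q,$$
where $\ell_0$ is invariant under translations by $W$. If $W=\mathbb R^d$, the proof is finished.

*Step 5: directions given by the linear parts.* Fix $q\in\mathcal H$ again, with $v=A^{-1}b$ as in (9). Write $m_t=e^{\ell_0}\rho_t$, where $\rho_t=e^p\tau_t\in\mathcal E$. The second-order part of $D$ differentiates only along $W$. Hence (9) gives
$$v\cdot\nabla e^{\ell_0}=\kappa\,e^{\ell_0},\qquad \kappa=(D\rho_t-V\rho_t)/\rho_t.$$
The first equation shows that $\kappa$ depends neither on $t$ nor on the pair in $\mathcal F$. By (N), it is entire.

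For $y\in W^\perp$, put $\bar\rho_t(y)=\int_W\rho_t(x+y)\,dx$. Since $g_z=e^{\ell_0+p+q_z}$ is bounded, $p+q_z$ is concave along $W$. Therefore $p+q_z-|Au|^2/2$ is strictly concave along $W$. With (6), this shows that $\bar\rho_t$ belongs to the class $\mathcal E$ of the space $W^\perp$.

In (10), take $x=A^{-T}\xi$ with $\xi\in W^\perp$. Then $Qx=0$ and $q(x)=v\cdot\xi+c$. Let $\bar v$ be the projection of $v$ on $W^\perp$. By uniqueness of Laplace transforms,
$$e^{\ell_0(y)}\,\bar\rho_{t(s)}(y)=e^{sc}\,e^{\ell_0(y-s\bar v)}\,\bar\rho_{t(0)}(y-s\bar v).$$
Lemma 3.3 thus applies to the entire function
$$\ell_0(y)-\ell_0(y-s\bar v)=\int_0^s\kappa(y-rv)\,dr.$$
Differentiating at $s=0$ shows that $\kappa$ is quadratic on $W^\perp$. As $\kappa$ is invariant under $W$, we get $v\cdot\nabla\ell\in\mathcal Q$.

*Step 6: conclusion.* Let $E$ be the span of all the spaces $\mathrm{ran}\,Q$ and all the vectors $b$, for $q\in\mathcal H$. By Steps 4 and 5, the derivatives of $\ell$ along $A^{-1}E$ belong to $\mathcal Q$.

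All elements of $\mathcal H$ are invariant under translations by $E^\perp$. By (7), so is $\ell$. If $x\in A^{-1}E\cap E^\perp$, then $x\cdot Ax=0$, and (A3) gives $x=0$. Hence $A^{-1}E+E^\perp=\mathbb R^d$.

All first derivatives of $\ell$ therefore lie in $\mathcal Q$, and $\ell$ is a polynomial of degree at most 3. It is bounded above, so its degree is at most 2. □

### 4.4 Proof of the dichotomy and consequences

*Proof of Theorem 4.1.* A stall at $n=0$ was excluded in Section 4.2. If $\nu$ is Gaussian, so is $P^{n-1}\nu$, and a Gaussian density has no complex zero. A single stall would then satisfy the hypothesis of Proposition 4.2. Hence $r_{n+1}>r_n$ for all $n$, and 1) follows from Lemma 3.1. If $k=1$, then $r_n=n$, so $\pi_n$ is an immersion on an open set of full measure. This gives 2).

For 3), fix $\zeta\in\mathbb C^d$ and set $\alpha_j=\mathbb P(P^j\pi_0^*(\zeta)=0)$. Given the observations up to time $-n$, the next $n$ observations have a density, and $\pi_0^*$ is obtained from them by (3) with initial density $\pi_{-n}^*$. Lemma 3.4 and stationarity give $\alpha_j\le\alpha_{j+n}$.

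For any probability measure $\mu$, the law $P^{n-1}\mu$ converges weakly to the stationary Gaussian law. Since $u\mapsto\varphi(\zeta-Au)$ is bounded and continuous, $P^n\mu(\zeta)$ converges to the value at $\zeta$ of the stationary density. This value is not zero. Thus $\alpha_n\to0$, and $\alpha_j=0$ for every $j$.

Suppose that, for some $n\ge1$, the pair $(\pi_0^*,n)$ is a stall with positive probability. (This event is measurable, because ranks are lower semicontinuous in the initial density.) As $\alpha_{n-1}=0$ for each $\zeta$, these stalls form a family to which Proposition 4.2 applies. This contradicts the assumption on the noise.

So, almost surely, the filter started from $\pi_{-n}^*$ has $r_n\ge n$. We conclude by applying Lemma 3.1 conditionally on the observations up to time $-n$, with $n$ larger than the dimension of $S$. □

Assumption (A3) can be dropped outside an exceptional set of parameters.

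**Corollary 4.1.** *Assume (A1)–(A2) and fix a Gaussian density $\nu$. Suppose that the noise is not of Kalman type. Then conclusions 1) and 2) of Theorem 4.1 hold in the following cases.*

1) *For any given $B$, they hold for almost every matrix $A$.*

2) *Let the signal be an Ornstein–Uhlenbeck process, with arbitrary drift matrix and positive definite diffusion matrix $\Sigma$, sampled with step $\Delta$. They hold for all small $\Delta>0$, and for all $\Delta>0$ outside a countable set.*

*Proof.* Assumption (A3) holds for $A=I$ in the first case. In the second case it holds for small $\Delta$, because $AB=\Delta(\Sigma+o(1))$. Fix such a parameter value and an integer $n$. By Theorem 4.1, there are a point $t$, a choice of $n+1$ coordinates and bounded functions $\chi_0,\dots,\chi_n$ such that
$$\det\Big(\int\chi_i\,\partial_j\sigma_n(t)\Big)_{i,j}\ne0.$$
Each entry is the integral of a fixed bounded function against the nondegenerate Gaussian law of $(U_1,\dots,U_{n+1})$. The determinant is therefore analytic in $A$, respectively in $\Delta$. Its zero set is null, respectively countable, and $r_n\ge n$ outside this set. Take the union over $n$. □

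**Remark.** Theorem 4.1 is sharp in two respects.

1) The growth rate $n$ cannot be improved for vector observations. Let $d=1$ and $Z_n=(U_n+\varepsilon_n,\,U_n+\varepsilon_n')$, with independent standard Gaussian and Cauchy noises. Let $J$ be the precision matrix of $(U_1,\dots,U_n)$ given the first components. Add $J\delta$ to the first components and $\delta\in\mathbb R^n$ to the second ones. This translates the conditional law of $(U_1,\dots,U_n)$ by $\delta$. If $\delta_n=0$, the filter is unchanged. Hence $r_n\le n+1$.

2) "Countable-to-one" cannot be replaced by "one-to-one". Take the stationary scalar signal with $A=1/2$ and $B=1$, and an additive noise with density proportional to $e^{-x^2/2}(2+\cos2\pi x)$. The substitution $u_1\to u_1+2$ shows that $(z_1,z_2)$ and $(z_1+4,z_2-1)$ give the same filter.

## 5 Exact recovery of the past

The ambiguity in the last example is absent from several standard models, and there the conclusion extends to the infinite past. In this section we only assume that each $g_z$ is bounded and almost everywhere positive. Write $\Phi_z\mu$ for $P(g_z\mu)$ normalized to have integral 1.

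**Theorem 5.1.** *Suppose that one of the following conditions holds.*

a) *For $z\ne z'$, the ratio $g_z/g_{z'}$ is not almost everywhere a quotient of elements of $\mathcal E$.*

b) *We have $d=1$ and $g_z(u)=c(z)\,w(u)\,e^{-\theta(z)u^2}$, where $\theta$ is injective and $w$ has no version that is both positive and real analytic on $\mathbb R$.*

*Then $(z_1,\dots,z_n)\mapsto\pi_n$ is injective for every $n$. In the stationary regime, $(Z_j,\,j\le0)$ is almost surely a Borel function of $\pi_0^*$.*

*Proof.* Let $\mu,\mu'$ be admissible, and suppose that $\Phi_z\Phi_y\mu=\Phi_{z'}\Phi_{y'}\mu'$. Since $P$ is injective, $g_z\Phi_y\mu$ and $g_{z'}\Phi_{y'}\mu'$ are proportional. Under a), this forces $z=z'$.

Under b), suppose for instance that $s=\theta(z')-\theta(z)>0$. Then $\Phi_{y'}\mu'(x)$ is proportional to $e^{sx^2}\Phi_y\mu(x)$. As in Step 1 of Proposition 4.2, it follows that $e^{-|Au|^2/2}g_{y'}\mu'$ is the convolution of a nonzero finite positive measure with a Gaussian density. It is therefore positive and real analytic. So is $\mu'$, and hence so is $w$. This contradicts b).

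In both cases $z=z'$, and then $\Phi_y\mu=\Phi_{y'}\mu'$. We may thus recover the observations one by one, starting from the last. For a finite record the final step is immediate, since $g_z\nu$ and $g_{z'}\nu$ are proportional only if $z=z'$.

In the stationary regime, there is a Borel set of pasts of probability 1 on which $\pi_j^*=\Phi_{Z_j}\pi_{j-1}^*$ for all $j\le0$. On this set, $\pi_0^*$ is an injective Borel map into $L^1$. By the Lusin–Souslin theorem, an injective Borel map between standard Borel spaces has a Borel range and a Borel inverse. □

By Lemma 3.3, condition a) holds for the stochastic volatility model, where $\log(g_z/g_{z'})$ is a nonzero multiple of $e^{-u}$. It also holds for a scalar sensor $Z_n=h(U_n)+\varepsilon_n$ with Gaussian noise, whenever $h$ is entire and $h\notin\mathcal Q$.

The random scale perturbation (2) satisfies b), with $w(u)=u^2$. Here the proof gives an inversion formula. Let $\hat\pi_n$ be the conditional density of $U_n$ given the observations up to time $n$. For $n\ge2$, or in the stationary regime,
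$$\frac{\lambda}{Z_n^2}=\min\Big\{\theta:\ u^{-2}e^{\theta u^2}\hat\pi_n(u)=P\mu(u)\text{ for some finite positive measure }\mu\Big\}.\tag{13}$$
Indeed, the value $\theta=\lambda/Z_n^2$ gives a multiple of the previous prediction filter. A smaller value would force $\hat\pi_{n-1}(0)>0$, whereas $w(0)=0$.

After $n$ observations, the mixture of Genon-Catalot and Kessler has $n+1$ parameters: one scale and $n$ free weights. Theorem 4.1 shows that every locally Lipschitz parametrization needs at least $n$. Their representation is thus minimal up to one parameter.

## 6 Nonlinear autoregressions

In continuous time, some nonlinear drifts admit finite-dimensional filters (Beneš, 1981). This does not happen for monotone scalar autoregressions. Let $d=1$ and replace (1) by
$$U_{n+1}=F(U_n)+\eta_{n+1},$$
where $F$ is $C^\infty$ and $F'$ never vanishes. The initial law is Gaussian.

**Theorem 6.1.** *Assume (A1), and suppose that $Z_n$ is not independent of $U_n$. If $F$ is not affine, then $r_n\ge\lfloor n/2\rfloor$ for all $n$. Hence the filter is finite-dimensional if and only if $F$ is affine and the noise is of Kalman type.*

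*Proof.* The operator $Pf(x)=\int\varphi(x-F(u))f(u)\,du$ is injective, and (6) still holds. So Lemmas 3.1 and 3.2 and Proposition 4.1 remain valid. It suffices to show that stalls at two consecutive times $n-1$ and $n$ force $F$ to be affine.

Choose a nonconstant $q\in\mathcal H\subset\mathcal Q$. Let $G$ be the inverse of $F$ on the interval $F(\mathbb R)$. On this interval, set
$$m_t(y)=e^{-y^2/2}\,|G'(y)|\,(g_{z_n}\sigma_{n-1})(G(y)),$$
so that $\sigma_n(t;x)=\varphi(x)\int e^{xy}m_t(y)\,dy$.

Fix a point of $\Omega_n$ whose projection lies in $\Omega_{n-1}$. Call a differential operator $L$ in $y$, with smooth coefficients, *tangent* if $Vm_t=Lm_t$ near this point for some analytic vector field $V$. Tangent operators are stable under commutators, since $[V_1,V_2]m_t=[L_2,L_1]m_t$.

The stall at $n$ shows, as in (9), that $D=q(-d/dy)$ is tangent. The stall at $n-1$ shows that multiplication by $\tilde q=q\circ G$ is tangent.

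If multiplication by a function $j$ is tangent, then $m_{t(s)}=e^{sj}m_{t(0)}$ along an integral curve. By (7), $e^{s\,j\circ F}$ is then a quotient of elements of $\mathcal E$. Lemma 3.3 gives $j\circ F\in\mathcal Q$.

Put $\beta=1/F'$. If $q$ has degree 2, then $[[D,\tilde q],\tilde q]$ is multiplication by a nonzero multiple of $(\tilde q')^2$. Thus $(q'\beta)^2\in\mathcal Q$. This polynomial has a double zero at the zero of $q'$, so $\beta$ is constant.

If $q$ has degree 1, the commutators $[D,\tilde q]$ and $[D,[D,\tilde q]]$ give $\beta\in\mathcal Q$ and $\beta\beta'\in\mathcal Q$. So $\beta$ is affine. Having no zero, it is constant. The last assertion now follows from Theorem 4.1. □

## 7 Concluding remarks and open problems

For a hidden scalar AR(1)-process, we have determined all noises satisfying (A1) whose filter is finite-dimensional: they are those of Kalman type. Every other explicit filter for this signal must grow at least linearly, as the random scale perturbation does. This is compatible with the stability of the filter and with the accuracy of small mixtures. A remote observation may have a very small effect on the filter and still be determined by it.

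Three questions remain open. First, for $d\ge2$, we do not know whether the exceptional parameters allowed by Corollary 4.1 can give a finite-dimensional filter with $A$ invertible. Second, our notion of dimension uses derivatives with respect to the observations, so binary and count data need another formulation. Third, we have proved exact recovery of the infinite past only under the conditions of Theorem 5.1. It would be of interest to describe all the noises for which it fails.

## 8 Appendix

### 8.1 Proof of Lemma 3.3

We use the following consequence of Hadamard's factorization theorem. If two nonzero entire functions of one variable have order at most 2 and the same zeros, counted with multiplicity, then their ratio is the exponential of a polynomial of degree at most 2.

1) Write $e^h=\tau_1/\tau_2$ with $\tau_1,\tau_2\in\mathcal E$. For $v\in\mathbb R^d$, the functions $x\mapsto\tau_1(xv)$ and $x\mapsto\tau_2(xv)$ have the same zeros. So $h(xv)$ is a polynomial of degree at most 2 in $x$. All homogeneous terms of degree at least 3 in the Taylor series of $h$ therefore vanish.

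2) Using one value $s\ne0$, we may take $h$ real analytic on $\mathbb R^d$. The assumed identities then hold everywhere. Fix $v\in\mathbb R^d$ and put $H(x)=h(xv)$. For every small $s\ne0$, the function $sH'$ is the logarithmic derivative of a meromorphic function. Thus $H'$ extends meromorphically to $\mathbb C$ with simple poles, and $s$ times any residue is an integer. Letting $s\to0$ shows that there is no pole. Hence $H$ is entire, and by 1) it has degree at most 2. The Taylor series of $h$ at the origin again gives the result. □

### 8.2 Proof of Lemma 4.1

Put $C=A^{-T}$. For $x=A^Ty$ we have $x^*Cx=y^*Ay$. By (A3) and the connectedness of $\mathbb C^d\setminus\{0\}$, the numbers $x^*Cx$ with $x\ne0$ all lie in the open sector $\{|\arg|<\pi/4\}$, or all lie in its opposite.

The matrix $C^TQCQ$ has range in $W_Q=C^T\mathrm{ran}\,Q$. Let $C^Ty$ be a complex eigenvector with eigenvalue $\gamma$, where $y=Q\xi\ne0$. Set $x=QC^Ty$. Then $QCx=\gamma y$. Moreover $x\ne0$, because $\xi^*x=y^*C^Ty=\overline{y^*Cy}\ne0$. Finally,
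$$x^*Cx=y^*CQCx=\gamma\,y^*Cy.$$
So $\gamma$ is the ratio of two numbers in the same open sector of aperture $\pi/2$, and $\mathrm{Re}\,\gamma>0$. □
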